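# Gaussian mixtures from a fixed histogram, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ and $g$ be mixtures of $k$ Gaussian densities on $\mathbb R^d$, and let $\mathcal P$ be a cubic partition of arbitrary bin width $r$. We prove that $\int|f-g|\le C\sum_{A\in\mathcal P}|\int_Af-\int_Ag|$, where $C$ does not depend on $d$. It depends only on $k$, on the ratio of $r$ to the smallest marginal standard deviation, and on the conditioning of the correlation matrices. No separation of the components and no lower bound on the weights are required. We also give a necessary and sufficient condition for such an inequality when rounding is replaced by any other coordinatewise observation scheme. Two consequences follow. For every Gaussian mixture, projecting one fixed histogram yields a strongly consistent estimate of the number of components and a density estimate with expected $L_1$ error $\mathrm O(1/\sqrt n)$, which answers a question of Biau, Cadre, Devroye and Györfi. For bounded parameters, the minimax rate from rounded data is $d/\sqrt n$, the same as from exact data.

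AMS Classification: 62G07, 62H30.

Key words and phrases: Multivariate density estimation, Gaussian mixtures, binned data, reverse data processing inequality, strong consistency, minimax rate.

# 1 Introduction

Let $\mathcal F_k$ be the class of mixtures of at most $k$ Gaussian densities on $\mathbb R^d$, with arbitrary weights, means and positive definite covariance matrices. For $f\in\bigcup_k\mathcal F_k$, denote by $k^*$ the smallest $k$ with $f\in\mathcal F_k$. Given a partition $\mathcal P$ of $\mathbb R^d$ and an integrable function $u$, write

$$\|u\|=\int|u|\qquad\text{and}\qquad\|u\|_{\mathcal P}=\sum_{A\in\mathcal P}\Big|\int_Au\Big|.$$

One always has $\|f-g\|_{\mathcal P}\le\|f-g\|$. This article is about the reverse inequality, that is, about how much of the difference between two mixtures can be hidden inside the cells.

The question comes from Biau, Cadre, Devroye and Györfi [5]. These authors estimate $k^*$ from a histogram, but they reach the rate $1/\sqrt n$ only through a second minimization, over a Yatracos class. In their Remark 2 they ask whether projection over a cubic partition would be enough. For a fixed bin width $r$, they isolate the key condition

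$$C_{f,r}=\sup_{g\in\mathcal F_{k^*},\,g\ne f}\frac{\|g-f\|}{\|g-f\|_{\mathcal P}}<\infty.\tag{1}$$

They note that it holds for a single normal density, and leave the case of mixtures open.

We prove (1) for every Gaussian mixture and every $r$. Our main result is considerably stronger: for well-conditioned components, the constant is uniform in $f$ and *independent of the dimension*. This cannot be explained by the quality of the histogram as an approximation. Indeed, for fixed $r$, the $L_1$ distance between the standard Gaussian density and its expected histogram tends to $2$ as $d\to\infty$.

Section 2 states the inequality and its extension to general observation schemes. Section 3 derives the results on complexity estimation and density estimation. All theorems are proved in section 4.

# 2 Comparison of distances

A *grid of mesh $r$* is a product of $d$ countable partitions of $\mathbb R$ into intervals of length at most $r$. For $\kappa\ge1$ and $\sigma>0$, let $\mathcal H_d(\kappa,\sigma)$ be the class of Gaussian densities on $\mathbb R^d$ whose marginal standard deviations are at least $\sigma$ and whose correlation matrix has its eigenvalues in $[1/\kappa,\kappa]$. The means are arbitrary, and there is no upper bound on the variances.

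**Theorem 1.** *For all $k$, $\kappa$ and $\rho>0$, there is a finite constant $C(k,\kappa,\rho)$ with the following property. For every $d$ and $\sigma$, every grid $\mathcal P$ of mesh $\rho\sigma$, and all mixtures $f,g$ of $k$ members of $\mathcal H_d(\kappa,\sigma)$,*

$$\int|f-g|\le C(k,\kappa,\rho)\sum_{A\in\mathcal P}\Big|\int_Af-\int_Ag\Big|.\tag{2}$$

*Moreover, the best such constant tends to $1$ as $\rho\to0$.*

Thus arbitrarily wide bins keep a fixed fraction of the distance. Bins whose width is a small constant multiple of $\sigma$ keep nearly all of it, in all dimensions at once.

The fitting of mixtures to binned data has a long history, see McLachlan and Jones [17] and Cadez, Smyth, McLachlan and McLaren [7]. Antonazzo, Biernacki and Keribin [2] study identifiability for diagonal covariances. Hundrieser, Manole, Litskevich and Munk [12] obtain rates for location mixtures with equal weights when the bins shrink, and consistency for fixed bins on the line. For a single Gaussian with identity covariance and a general partition, an inequality like (2) is the *information preservation* hypothesis of Fotakis, Kalavasis, Kontonis and Tzamos [9], studied further by Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [14]. We know of no earlier inequality of this type for mixtures with unknown covariances and arbitrary bin width, even in a fixed dimension.

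Rounding is only one way to degrade an observation. Let $Q$ be a Markov kernel from $\mathbb R$ to a standard Borel space, applied independently to each coordinate. For an integrable $u$ on $\mathbb R^d$, denote by $Qu$ the image of the signed measure $u(x)\,\mathrm dx$, and by $\|Qu\|$ its total variation norm. We use three further classes:

- $\mathcal U_d$ is the linear span of the products of a polynomial and a Gaussian density on $\mathbb R^d$;
- $\mathcal G_d(\kappa)$ consists of the Gaussian densities with mean in $[-\kappa,\kappa]^d$ and covariance eigenvalues in $[1/\kappa,\kappa]$;
- $\mathcal M_{k,d}(\kappa)$ consists of the mixtures of $k$ members of $\mathcal G_d(\kappa)$.

**Theorem 2.** *The following statements are equivalent.*

*(i) For every $d$, the only $u\in\mathcal U_d$ with $Qu=0$ is $u=0$.*

*(ii) For all $k$ and $\kappa$, there is a constant $C$ such that, for every $d$ and all $f,g\in\mathcal M_{k,d}(\kappa)$,*

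$$\|f-g\|\le C\|Qf-Qg\|.\tag{3}$$

*When they hold, there is a finite partition of the output space, depending only on $Q$, $k$ and $\kappa$, such that (3) remains valid if each of the $d$ outputs is replaced by the cell containing it.*

A qualitative uniqueness property in each dimension therefore implies stability uniformly over all dimensions. Condition (i) is usually easy to check.

- *Rounding.* Condition (i) follows from Lemma 1 below.
- *Censoring to $\max(x,0)$, or independent deletion of entries with probability less than one.* If $Qu=0$, the analytic function $u$ vanishes on an open set.
- *Additive independent noise of any law.* If $Qu=0$, the Fourier transform of $u$, which is entire, vanishes near the origin.
- *Poisson counts with mean $e^x$.* If $Qu=0$, all derivatives of the Laplace transform $t\mapsto\int\exp(-\sum_it_ie^{x_i})u(x)\,\mathrm dx$ vanish at $(1,\dots,1)$.

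**Remark 1.** A restriction on the mesh is needed in Theorem 1, since two very different Gaussians can be concentrated in the same cell. We do not know whether the upper bound on the correlation eigenvalues can be dropped. Our constants come from compactness arguments and are not explicit. ■

# 3 Complexity estimation and fast density estimates

Fix $d$ and a cubic partition $\mathcal P$ of any bin width $r$. Let $\mu_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ drawn from $f$. For $0<\delta<1/2$, set

$$d_{n,k}=\inf_{g\in\mathcal F_k}\sum_{A\in\mathcal P}\Big|\int_Ag-\mu_n(A)\Big|,\qquad K_n=\min\{k\ge1:d_{n,k}\le n^{-\delta}\}.$$

Since $d_{n,n}=0$, we have $K_n\le n$. Let $\tilde f_n\in\mathcal F_{K_n}$ attain the infimum $d_{n,K_n}$ to within $1/n$. Both estimates use only the cell counts.

**Theorem 3.** *Let $f$ be any finite Gaussian mixture on $\mathbb R^d$. Then (1) holds, and*

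$$\mathbf P\{K_n\ne k^*\}\le\exp(-n^{1-2\delta}/8)$$

*for all large $n$. In particular, $K_n\to k^*$ almost surely. Furthermore,*

$$\mathbf E\Big\{\int|\tilde f_n-f|\Big\}=\mathrm O\Big(\frac1{\sqrt n}\Big).$$

No constraint is put here on the true or the fitted parameters. To obtain the correct dependence on $d$, we use a different estimate. Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathcal M^0_{k,d}(\kappa)$ be the part of $\mathcal M_{k,d}(\kappa)$ in which the mean $m$ and covariance $\Sigma$ of every component satisfy $|m|+|\Sigma-I|\le\kappa$.

**Theorem 4.** *Let $\kappa\ge2$, and suppose that the sample is observed only through a known kernel $Q$ satisfying (i), for example through a fixed cubic partition. There are positive constants $c,C$, depending only on $Q,k,\kappa$, such that for all $d\ge1$ and $n\ge2$,*

$$c\min\Big(1,\frac d{\sqrt n}\Big)\le\inf_{\hat f_n}\ \sup_{f\in\mathcal M^0_{k,d}(\kappa)}\mathbf E\Big\{\int|\hat f_n-f|\Big\}\le C\min\Big(1,\frac d{\sqrt n}\Big).$$

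*The lower bound holds even for estimates based on the exact sample. Over $\mathcal M_{k,d}(\kappa)$, the minimax risk is at most $Cd\sqrt{\log n/n}$. Both upper bounds are attained by mixtures of $k$ Gaussians computed from a number of bits per coordinate that depends on neither $d$ nor $n$.*

For exact data, Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [3] determine the rate up to logarithmic factors, including its dependence on $k$. Doss, Wu, Yang and Zhou [8] remove the logarithms for bounded location mixtures. We follow their route, from moment tensors to local entropy. Theorem 4 shows that passing to binned data costs only a constant factor. We make no claim about computation.

**Remark 2.** The other standard example of [5] is that of exponential families, for which (1) can fail. For instance, the densities proportional to $e^{\theta\cos(2\pi x/r)}\mathbf 1_{[0,r)}(x)$ all have the same expected histogram when $[0,r)$ is a cell. ■

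# 4 Proofs

A *$k$-combination* is a real linear combination of at most $k$ Gaussian densities. As $k$ is arbitrary, it suffices to prove (2) and (3) with $f-g$ replaced by a $k$-combination. For Gaussian densities with parameters $(m,\Sigma)$ and $(m',\Sigma')$, put

$$\Delta(\varphi,\varphi')=|m-m'|+|\Sigma-\Sigma'|.$$

The constants $c$ and $C$ may change from line to line, but they never depend on $d$, and neither do the constants implicit in $\asymp$. In arguments involving sequences, all objects, including $d$, may depend on an index $n$, which we suppress.

## 4.1 Proof of Theorems 1 and 2

We begin with a variant of the tail comparison used by Teicher [18] to prove identifiability.

**Lemma 1.** *Let $u=\sum_aP_a\gamma_a$ be a nonempty finite sum, where the $\gamma_a$ are distinct Gaussian densities on $\mathbb R^s$ and the $P_a$ are nonzero polynomials. For almost every $v\in\mathbb R^s$ and every $R>0$, the function $u$ has no zero in the closed ball with center $tv$ and radius $R$, for all large $t$.*

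*Proof.* If a polynomial $P$ has degree $l$ and its leading form $P^\circ$ does not vanish at $v$, then $P(tv+y)\sim t^lP^\circ(v)$ uniformly in $|y|\le R$. For almost every $v$, this applies to all the $P_a$ and to all the nonconstant polynomials $\log(\gamma_a/\gamma_b)$, $a\ne b$. On the ball, one density $\gamma_a$ therefore exceeds all the others by a factor growing at least exponentially in $t$, while $|P_a|$ stays bounded away from zero. ■

We treat the two theorems together. A *channel* is a Markov kernel $Q$ from $\mathbb R$, equipped with a sequence $E_1,E_2,\dots$ of output events. Put $\psi^Q_t(x)=Q(x,E_t)$. Given channels $Q_1,\dots,Q_s$ and $\tau\in\mathbb N^s$, write

$$\langle u,\tau\rangle=\int u(x)\prod_{i=1}^s\psi^{Q_i}_{\tau_i}(x_i)\,\mathrm dx.$$

A family $\mathcal Q$ of channels is *admissible* if the following conditions hold.

(A1) Every sequence in $\mathcal Q$ has a subsequence along which $\psi^{Q_n}_t\to\psi^Q_t$ almost everywhere for all $t$, for some $Q\in\mathcal Q$.

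(A2) For all $s$, all $Q_1,\dots,Q_s\in\mathcal Q$ and all nonzero $u\in\mathcal U_s$, there is a $\tau$ with $\langle u,\tau\rangle\ne0$.

We need two examples. The first is a single kernel satisfying (i), with $(E_t)$ enumerating a countable generating algebra. The second is the family $\mathcal Q_\rho$, in which the kernel is the identity and the events are the intervals $(x_t,x_{t+1}]$, listed in a fixed order of $t\in\mathbb Z$, for arbitrary cut points $x_t\in[2t\rho,(2t+1)\rho]$. Here (A1) follows by diagonal extraction, and (A2) from Lemma 1. Each axis of a grid of mesh $\rho$ has such a sequence among its cut points.

Let $\mathcal Q$ be admissible. Pass the coordinates of a vector $X\in\mathbb R^d$ independently through channels $Q_1,\dots,Q_d\in\mathcal Q$, with events $E_{i,t}$ and outputs $Y_i$. Let $\mathcal Y_M$ be the $\sigma$-field generated by the events $\{Y_i\in E_{i,t}\}$, $i\le d$, $t\le M$. Denote by $V_M(g)$ the total variation on $\mathcal Y_M$ of the image of $g$. Thus, if $g=h\gamma$ and $X$ has density $\gamma$,

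$$V_M(g)=\mathbf E\big|\mathbf E\{h(X)\mid\mathcal Y_M\}\big|\le\|g\|\le\|h\|_2,$$

where $\|\cdot\|_p$ is the norm of $L_p(\gamma)$.

The *envelope* of Gaussian densities $\varphi_1,\dots,\varphi_k$ with parameters $(m_j,\Sigma_j)$ is the Gaussian density $\gamma$ with parameters

$$m=m_1,\qquad\Sigma=\Sigma_1+\sum_{j=2}^k(\Sigma_j-\Sigma_1)^+,\tag{4}$$

where $(\cdot)^+$ is the positive part of a symmetric matrix. Note that $\Sigma\succeq\Sigma_j$ for all $j$. If $\varphi_j\in\mathcal G_d(\kappa)$ and $\Delta(\varphi_j,\varphi_1)\le\kappa$ for all $j$, then $\gamma\in\mathcal G_d(k\kappa)$ and $\Delta(\gamma,\varphi_j)\le k\kappa$.

The next two propositions are proved in sections 4.2 and 4.3.

**Proposition 1.** *There are $M$ and $C$, depending only on $\mathcal Q,k,\kappa$, with the following property. Let $\varphi_1,\dots,\varphi_k\in\mathcal G_d(\kappa)$ satisfy $\Delta(\varphi_j,\varphi_1)\le\kappa$, and let $\gamma$ be their envelope. If $g=\sum_jc_j\varphi_j$ and $h=g/\gamma$, then*

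$$\|h\|_2+\|\nabla h\|_2\le CV_M(g).$$

**Proposition 2.** *There is an $M$, depending only on $\mathcal Q$ and $\kappa$, such that $V_M(\gamma-\gamma')\to2$ along every sequence with $\gamma,\gamma'\in\mathcal G_d(\kappa)$ and $\Delta(\gamma,\gamma')\to\infty$.*

They are combined as follows. Let $V$ stand for $V_n$ or for $\|\cdot\|_{\mathcal P}$. Suppose that, along a sequence, $g=\sum_Jg_J$ has a fixed number of terms $g_J=h_J\gamma_J$, with $\|h_J\|_{L_2(\gamma_J)}\le C\|g_J\|$ and $V(\gamma_J-\gamma_{J'})\to2$ for $J\ne J'$. Then

$$V(g)\ge\sum_J\big(V(g_J)-o(\|g_J\|)\big).\tag{5}$$

Indeed, intersecting the events that separate the pairs gives disjoint observable events $G_J$ with $\mathbf P_{\gamma_J}(G_J)\to1$. By the Cauchy–Schwarz inequality, the image of $g_J$ has total variation $o(\|g_J\|)$ outside $G_J$. The triangle inequality on each $G_J$ yields (5).

Step 1 (Theorem 2). Assume (i). We claim that, for some $M$, one has $\|g\|\le MV_M(g)$ for all $d$ and all $k$-combinations $g$ of members of $\mathcal G_d(\kappa)$. This gives both (ii) and the last assertion of the theorem.

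If the claim fails, there is a sequence $g=\sum_jc_j\varphi_j$ with $\|g\|>nV_n(g)$. After extraction, each $\Delta(\varphi_i,\varphi_j)$ is bounded or tends to infinity. Boundedness is an equivalence relation on the indices. For each class $J$, let $g_J=\sum_{j\in J}c_j\varphi_j$, and let $\gamma_J$ be the envelope of the class. The two propositions apply with a larger value of $\kappa$, and $V_n\ge V_M$ for $n\ge M$. Hence (5) gives $V_n(g)\ge c\sum_J\|g_J\|\ge c\|g\|$ for large $n$, a contradiction.

Conversely, assume (ii), and let $u\in\mathcal U_d$ satisfy $Qu=0$. Then $\int u=0$. Write $u$ as a linear combination of partial derivatives of Gaussian densities, and replace each differentiation by a difference quotient of step $\varepsilon\le1$. The resulting function $u_\varepsilon$ has integral zero and tends to $u$ in $L_1$ as $\varepsilon\to0$. Separating its positive and negative coefficients shows that it is a multiple of a difference of two members of a fixed $\mathcal M_{k,d}(\kappa)$. Thus $\|u_\varepsilon\|\le C\|Qu_\varepsilon\|\le C\|u_\varepsilon-u\|$, and $u=0$.

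Step 2 (inequality (2)). By scaling, take $\sigma=1$. Suppose that $\|g\|>n\|g\|_{\mathcal P}$ along a sequence of grids of mesh $\rho$ and of $k$-combinations $g=\sum_jc_j\varphi_j$ of members of $\mathcal H_d(\kappa,1)$. For two Gaussians with marginal means $m_i,m_i'$ and standard deviations $s_i,s_i'$, put

$$\Lambda(\varphi,\varphi')=\max_{i\le d}\Big(\Big|\log\frac{s_i}{s_i'}\Big|+\frac{|m_i-m_i'|}{s_i+s_i'}\Big).$$

After extraction, each $\Lambda(\varphi_i,\varphi_j)$ is bounded or tends to infinity. Boundedness is again an equivalence relation, and we call its classes *groups*.

To handle one group, center and scale each coordinate by the marginal mean and standard deviation of one of its members. In these coordinates, the whole group lies in $\mathcal G_d(\kappa')$ for a fixed $\kappa'$, and the grid still has mesh $\rho$. After a further extraction, split the group into classes $J$ according to $\Delta$, as in Step 1. Apply the two propositions to channels in $\mathcal Q_\rho$ whose cut points belong to the grid, so that $V_M\le\|\cdot\|_{\mathcal P}$. We obtain

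$$\|g_J\|\le\|h_J\|_{L_2(\gamma_J)}\le C\|g_J\|_{\mathcal P},$$

and $\|\gamma_J-\gamma_{J'}\|_{\mathcal P}\to2$ for distinct classes in the same group.

Now let $J$ and $J'$ lie in different groups. An envelope has marginal standard deviations at least $1$, and $\Lambda(\gamma_J,\varphi_j)$ is bounded for $j\in J$. Hence $\Lambda(\gamma_J,\gamma_{J'})\to\infty$. On an axis attaining the maximum, label the two marginals so that $1\le s\le s'$. The union of the grid intervals meeting $[m-ts,m+ts]$ lies within $(t+\rho)s$ of $m$. Under the second marginal, its probability is at most

$$2(t+\rho)\frac s{s'}\sup_{|y|\le t+\rho}\exp\Big(-\frac12\Big(\frac{m-m'}{s'}+y\Big)^2\Big),$$

which tends to zero for fixed $t$. Under the first marginal, its probability is at least $1-t^{-2}$. So $\|\gamma_J-\gamma_{J'}\|_{\mathcal P}\to2$ in this case too. Inequality (5) gives $\|g\|_{\mathcal P}\ge c\|g\|$, a contradiction.

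Step 3 (small mesh). Suppose that $\rho\to0$ and $\|g\|>(1+\varepsilon)\|g\|_{\mathcal P}$ along a sequence, for a fixed $\varepsilon>0$. Decompose $g$ as in Step 2, using $\mathcal Q_1$.

We use a theorem of Klartag [15]: if $e^{-\Theta}$ is a probability density on $[0,1]^d$, with $\Theta$ smooth and convex and $\partial_{ii}\Theta\le1$ for all $i$, then $\operatorname{Var}F\le C\,\mathbf E|\nabla F|^2$ for all smooth $F$, with a universal $C$. Work in the coordinates of the group of $J$, and rescale a cell to the unit cube. The theorem applies to $\gamma_J$ conditioned on that cell as soon as $\kappa'\rho^2\le1$. Summing over the cells and using Proposition 1,

$$\big\|h_J-\mathbf E_{\gamma_J}\{h_J\mid\mathcal P\}\big\|_2\le C\rho\|\nabla h_J\|_2\le C\rho\|g_J\|.$$

Thus $\|g_J\|_{\mathcal P}\ge(1-C\rho)\|g_J\|$, and (5) gives $\|g\|_{\mathcal P}\ge(1-o(1))\|g\|$, a contradiction. ■

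## 4.2 Proof of Proposition 1

We show that $h$ is controlled by its moments of bounded order, that these are controlled by suitably centered marginals of bounded dimension, and that the centered marginals are controlled by the observation. There are polynomially many marginals in $d$, and the centering is what allows us to sum over them without loss. We need three lemmas.

The first is a form of the *strong observability* of Liu and Moitra [16], whose differential operator we borrow. We use the following standard facts (see Janson [13]). All $L_p$ norms, $p<\infty$, are equivalent on Gaussian polynomials of bounded degree, uniformly in the dimension. Moreover, if $h=\sum_lh_l$ is the decomposition of $h$ by Hermite degree, then $\|h\|_{1+w^2}^2\le\sum_lw^{2l}\|h_l\|_2^2$ for $w\ge1$ (hypercontractivity).

**Lemma 2.** *Let $\gamma$ be the standard Gaussian density, let $\varphi_j$ have mean $a_j$ and covariance $I+B_j$, and put $h=\sum_{j\le k}c_j\varphi_j/\gamma$ and $N=2^k-1$.*

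*(a) Suppose that $|a_j|,|B_j|\le L$ and $\|B_j\|_{\rm op}\le1-1/L$ for all $j$, where $L\ge2$. Then there are $w>1$ and $C$, depending only on $k$ and $L$, such that*

$$\|h\|_{1+w^2}^2\le\sum_lw^{2l}\|h_l\|_2^2\le C\sum_{l<N}\|h_l\|_2^2.\tag{6}$$

*(b) If $\|h\|_2\le1$ and $\max_j(|a_j|+|B_j|)\to0$ along a sequence, then $\sum_{l\ge N}\|h_l\|_2^2\to0$.*

*Proof.* For $z\in\mathbb C^d$, with the bilinear product $z\cdot x$, let

$$F(z)=\int e^{z\cdot x-z\cdot z/2}h\gamma=\sum_jc_j\exp(a_j\cdot z+z\cdot B_jz/2).$$

This transform maps the Hermite polynomial $H_\nu$ to $z^\nu$. Let $F_l$ be the homogeneous part of $F$ of degree $l$, and let $\zeta$ be a standard complex Gaussian vector. Then

$$\mathbf E|F_l(\zeta)|^2=\|h_l\|_2^2,\qquad\mathbf E|F(w\zeta)|^2=\sum_lw^{2l}\|h_l\|_2^2.$$

Put $\alpha_j=a_j\cdot\zeta$, $\beta_j=\zeta\cdot B_j\zeta/2$, $\alpha=\max_j|\alpha_j|$ and $\beta=\max_j|\beta_j|$. Consider

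$$v_0(w)=F(w\zeta)=\sum_jc_je^{\alpha_jw+\beta_jw^2},\qquad D_j=\frac{\mathrm d}{\mathrm dw}-\alpha_j-2\beta_jw.$$

The operator $D_j$ lowers the degree of a polynomial coefficient of the $j$-th exponential, and raises the other degrees by at most one. Apply $D_1$ once, then $D_2$ twice, and so on, ending with $2^{k-1}$ applications of $D_k$. The successive results $v_1,\dots,v_N$ satisfy $v_N=0$. With $\omega(w)=\alpha w+\beta w^2$, variation of constants gives, for $w\ge0$,

$$e^{-\omega(w)}|v_{i-1}(w)|\le|v_{i-1}(0)|+\int_0^we^{-\omega(t)}|v_i(t)|\,\mathrm dt.$$

Each $v_i(0)$ is a linear combination of $F_0(\zeta),\dots,F_i(\zeta)$, whose coefficients are polynomials of degree at most $i$ in the $\alpha_j,\beta_j$. Therefore, for $w\ge1$,

$$|F(w\zeta)|\le C_kw^{N-1}(1+\alpha+\beta)^Ne^{\alpha w+\beta w^2}\sum_{l<N}|F_l(\zeta)|.\tag{7}$$

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $B_j$, then for every real $\theta$ and $0\le t<1/\|B_j\|_{\rm op}$,

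$$\mathbf E\exp\big(2t\operatorname{Re}(e^{\mathrm i\theta}\beta_j)\big)=\prod_{i=1}^d(1-t^2\lambda_i^2)^{-1/2}.$$

Taking a fine finite set of angles $\theta$, we find in case (a) that $\mathbf Ee^{2t\beta}\le C(k,L,t)$ for every $t<L/(L-1)$. All exponential moments of $\alpha$ are bounded as well. Choose $1<w^2<t<L/(L-1)$, square (7), and apply Hölder's inequality with exponent $t/w^2$ on $e^{2\beta w^2}$. The equivalence of norms for the $F_l(\zeta)$ gives (6).

In case (b), the factor $(1+\alpha+\beta)^Ne^{\alpha w+\beta w^2}$ tends to $1$ in $L_4$ for each fixed $w$. Hence $w^{2N}\limsup\sum_{l\ge N}\|h_l\|_2^2\le C_k'w^{2N-2}$. Let $w\to\infty$. ■

For a function $u$ on $\mathbb R^s$, put $\|u\|_*=\int e^{|x|}|u(x)|\,\mathrm dx$. When $s=0$, this is the absolute value.

**Lemma 3.** *There is an $M$, depending only on $\mathcal Q,s,k,\kappa$, such that for all $Q_1,\dots,Q_s\in\mathcal Q$ and every $k$-combination $u$ of members of $\mathcal G_s(\kappa)$,*

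$$\|u\|_*\le M\max_{\tau\in\{1,\dots,M\}^s}|\langle u,\tau\rangle|.$$

*Proof.* Otherwise, take a counterexample for each $M$. After extraction, the channels converge as in (A1), and the Gaussian parameters converge. Let $\gamma_a$ be the distinct limiting densities, and write $u=\sum_au_a$, where $u_a$ collects the terms whose density tends to $\gamma_a$. Normalize so that $\max_a\|u_a/\gamma_a\|_{L_2(\gamma_a)}=1$.

Apply Lemma 2(b) in coordinates where $\gamma_a$ is standard. Since $s$ is fixed, a further extraction makes each $u_a/\gamma_a$ converge in $L_2(\gamma_a)$ to a polynomial $P_a$, and not all the $P_a$ vanish. By the Cauchy–Schwarz inequality, $u$ converges in $\|\cdot\|_*$ to $u_\infty=\sum_aP_a\gamma_a$, which is nonzero by Lemma 1. In particular $\|u\|_*$ is bounded, so $\langle u,\tau\rangle\to0$ for every $\tau$. Thus $\langle u_\infty,\tau\rangle=0$ for every $\tau$, for the limiting channels. This contradicts (A2). ■

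For $\tau\in\mathbb N^d$, let $\xi_i=\mathbf 1_{\{Y_i\in E_{i,\tau_i}\}}$ and $\xi=(\xi_1,\dots,\xi_d)$.

**Lemma 4.** *If the density of $X$ belongs to $\mathcal G_d(\kappa)$ and the polynomial $P$ is affine in each variable, then*

$$\operatorname{Var}P(\xi)\le2\kappa^2\sum_{i=1}^d\mathbf E\{\partial_iP(\xi)^2\}.$$

*Proof.* Write $X=U+Z$, where $U$ and $Z$ are independent Gaussian vectors and $Z$ is centered with covariance $I/\kappa$. Given $U$, the $\xi_i$ are independent Bernoulli variables with parameters $p_i(U_i)$. Each $p_i$ is a Gaussian smoothing of a $[0,1]$-valued function, so $|p_i'|\le\sqrt\kappa$. The Efron–Stein inequality gives

$$\mathbf E\operatorname{Var}\{P(\xi)\mid U\}\le\frac14\sum_i\mathbf E\{\partial_iP(\xi)^2\}.$$

Next, $\mathbf E\{P(\xi)\mid U\}=P(p_1(U_1),\dots,p_d(U_d))$, and the same identity holds for $\partial_iP$. The covariance of $U$ is at most $\kappa I$. By the Gaussian Poincaré inequality and Jensen's inequality,

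$$\operatorname{Var}\mathbf E\{P(\xi)\mid U\}\le\kappa^2\sum_i\mathbf E\{\partial_iP(\xi)^2\}.\qquad■$$

We now prove Proposition 1. Let $X$ have the envelope density $\gamma$, with parameters (4). In coordinates where $\gamma$ is standard, the covariance of $\varphi_j$ has its eigenvalues in $[1/(k\kappa^2),1]$, and Lemma 2(a) applies with $L=2k\kappa^2$. The components $h_l$ refer to those coordinates. Everything else refers to the original ones.

For $S\subset\{1,\dots,d\}$, let $g_S$ and $\gamma_S$ be the marginals on $\mathbb R^S$, with $g_\emptyset=\int g$ and $\gamma_\emptyset=1$. Define the *centered marginals* $u_S$ recursively by

$$g_S=\sum_{T\subset S}u_T\otimes\gamma_{S\setminus T}.\tag{8}$$

By induction, $u_S$ is a linear combination of members of $\mathcal G_{|S|}(k\kappa)$, whose number is bounded in terms of $k$ and $|S|$. Choose $M$ so that Lemma 3 applies to every $u_S$ with $|S|<N$, and put $\bar h=\mathbf E\{h(X)\mid\mathcal Y_M\}$.

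Step 1. We show that

$$\sum_{|S|<N}\|u_S\|_*^2\le C\|\bar h\|_2^2.\tag{9}$$

Fix $\tau\in\{1,\dots,M\}^d$, and write $y^S=\prod_{i\in S}y_i$. The Appell polynomials of $\xi$ (see Avram and Taqqu [4]) are defined recursively by

$$y^S=\sum_{T\subset S}W_T(y)\,\mathbf E\{\xi^{S\setminus T}\}.\tag{10}$$

Then $W_\emptyset=1$. Taking expectations and derivatives in (10), we find by induction that $\mathbf EW_S(\xi)=0$ for $S\ne\emptyset$, and that $\partial_iW_S=W_{S\setminus\{i\}}$ for $i\in S$. Lemma 4 can therefore be iterated, as is done for higher order concentration in Adamczak and Wolff [1]. For all real coefficients $b_S$, this gives

$$\mathbf E\Big\{\Big(\sum_{|S|=s}b_SW_S(\xi)\Big)^2\Big\}\le s!\,(2k^2\kappa^2)^s\sum_{|S|=s}b_S^2.$$

Now $\langle g_S,\tau_S\rangle=\mathbf E\{h(X)\xi^S\}$. By (8) and (10), the numbers $\langle u_S,\tau_S\rangle$ and $\mathbf E\{h(X)W_S(\xi)\}$ satisfy the same recursion, so they are equal. Since $\xi$ is $\mathcal Y_M$-measurable, we may replace $h(X)$ by $\bar h$. By duality,

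$$\sum_{|S|=s}\langle u_S,\tau_S\rangle^2\le s!\,(2k^2\kappa^2)^s\|\bar h\|_2^2.$$

Average this inequality over $\tau\in\{1,\dots,M\}^d$. By Lemma 3, the average of $\langle u_S,\tau_S\rangle^2$ is at least $M^{-s-2}\|u_S\|_*^2$. This proves (9).

Step 2. Put $q(z)=z\cdot\Sigma z/2$ and

$$\Phi(z)=e^{-q(z)}\int e^{z\cdot(x-m)}g(x)\,\mathrm dx=\sum_\nu\phi_\nu z^\nu,\qquad[\Phi]^2=\sum_{|\nu|<N}\nu!\,\phi_\nu^2,$$

where $|\nu|$ is the order of the multi-index $\nu$. With $F$ as in Lemma 2, we have $\Phi(z)=F(\Sigma^{1/2}z)$. The sum $\sum_{|\nu|=l}\nu!\phi_\nu^2$ is $l!$ times the squared Euclidean norm of the symmetric tensor representing the part of degree $l$. As $\Sigma$ and $\Sigma^{-1}$ have bounded operator norms,

$$\sum_{l<N}\|h_l\|_2^2\asymp[\Phi]^2.\tag{11}$$

Let $\hat u_T(z_T)=\int e^{z_T\cdot(x-m_T)}u_T(x)\,\mathrm dx$. For $z$ supported on $S$, identity (8) reads

$$\Phi(z)=\sum_{T\subset S}\hat u_T(z_T)e^{-q(z_T)}\prod_{j\in S\setminus T}\exp\Big(-z_j\sum_{i\in T}\Sigma_{ij}z_i\Big).$$

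For $|T|<N$, the Taylor coefficients of order less than $N$ of $\hat u_T(z_T)e^{-q(z_T)}$ are at most $C\|u_T\|_*$ in absolute value. Put $\eta_{T,j}=\sum_{i\in T}|\Sigma_{ij}|$. Each row of $\Sigma$ has Euclidean norm at most $k\kappa$, so $\sum_j\eta_{T,j}^2\le C$.

Suppose that $|\nu|<N$ and that the support of $\nu$ is exactly $S$. In the coefficient of $z^\nu$, each exponential indexed by $j\in S\setminus T$ must contribute a term of positive order. Hence

$$|\phi_\nu|\le C\sum_{T\subset S}\|u_T\|_*\prod_{j\in S\setminus T}\eta_{T,j}.$$

The number of such $\nu$ with a given support is bounded. Squaring and summing, we obtain

$$[\Phi]^2\le C\sum_{|T|<N}\|u_T\|_*^2\prod_{j\notin T}(1+\eta_{T,j}^2)\le C\sum_{|T|<N}\|u_T\|_*^2.\tag{12}$$

Step 3. Let $p=1+w^2>2$. Combining (6), (11), (12) and (9) gives $\|h\|_p\le C\|\bar h\|_2$. By the inequalities of Hölder and Jensen, $\|\bar h\|_2\le\|\bar h\|_1^\theta\|h\|_p^{1-\theta}$ for some $\theta=\theta(p)>0$. Consequently,

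$$\|h\|_2\le\|h\|_p\le C\|\bar h\|_1=CV_M(g).$$

Finally, $\|\nabla h\|_2^2\le\kappa\sum_ll\|h_l\|_2^2\le C\|h\|_2^2$ by (6). ■

## 4.3 Proof of Proposition 2

Use primes for quantities computed under $\gamma'$. For a given $\tau$, set

$$\delta_i=\mathbf E'\xi_i-\mathbf E\xi_i,\qquad b_{ij}=\operatorname{Cov}'(\xi_i,\xi_j)-\operatorname{Cov}(\xi_i,\xi_j)\quad(i\ne j),$$

and $|b|^2=\sum_{i<j}b_{ij}^2$. These numbers are the values of $\langle\cdot,\tau\rangle$ at the functions

$$v_i=\gamma_i'-\gamma_i,\qquad v_{ij}=(\gamma'_{ij}-\gamma_i'\otimes\gamma_j')-(\gamma_{ij}-\gamma_i\otimes\gamma_j),$$

where subscripts on $\gamma$ and $\gamma'$ denote marginals. Taking first and second moments shows that

$$|m_i'-m_i|+|\Sigma'_{ii}-\Sigma_{ii}|\le C\|v_i\|_*,\qquad|\Sigma'_{ij}-\Sigma_{ij}|\le C\|v_{ij}\|_*.$$

Apply Lemma 3 with $s\le2$ and $k=4$, and average over $\tau$ as before. We find a $\tau\in\{1,\dots,M\}^d$ for which $|\delta|^2+|b|^2\ge c\,\Delta(\gamma,\gamma')^2\to\infty$.

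By Chebyshev's inequality, it suffices to find a statistic $P(\xi)$ whose variance is bounded under both laws and whose two expectations differ by a diverging amount. Passing to subsequences, we need only consider two cases.

If $|\delta|\to\infty$, take $P(\xi)=\sum_i\delta_i\xi_i/|\delta|$. The expectations differ by $|\delta|$, and Lemma 4 bounds the variances.

If $|\delta|$ is bounded and $|b|\to\infty$, take

$$P(\xi)=\frac1{|b|}\sum_{i<j}b_{ij}(\xi_i-\mathbf E\xi_i)(\xi_j-\mathbf E\xi_j).$$

The expectations differ by at least $|b|-|\delta|^2$. Under either law, Lemma 4 bounds the second moment of $\partial_iP(\xi)$ by $(2\kappa^2+|\delta|^2)\sum_{j\ne i}b_{ij}^2/|b|^2$. A second application of Lemma 4 bounds the variance of $P(\xi)$. ■

## 4.4 Proof of Theorem 3

Step 1. Let $k\le k^*$, and let $g_n\in\mathcal F_k$ satisfy $\|g_n-f\|_{\mathcal P}\to0$. After extraction, the weights converge to limits $w_j$, and each of the $k$ components behaves in one of three ways:

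- it converges to a Gaussian density $\varphi_j$;
- it converges weakly to a degenerate Gaussian law, carried by an affine hyperplane;
- the norm of its parameters tends to infinity, in which case its mass on every bounded set tends to zero.

Let $J$ index the components of the first kind, and put $u=f-\sum_{j\in J}w_j\varphi_j$. Then $\int_Au=0$ for every cell $A$ whose closure avoids the finitely many hyperplanes. If $u\ne0$, apply Lemma 1 with $R=r\sqrt d$ and a direction parallel to none of these hyperplanes. This produces such a cell on which $u$ has a strict constant sign, a contradiction. Hence $f=\sum_{j\in J}w_j\varphi_j$. By the minimality of $k^*$, we have $k=k^*$, and all components are of the first kind.

It follows that, when $k^*>1$,

$$\eta=\inf_{g\in\mathcal F_{k^*-1}}\|g-f\|_{\mathcal P}>0.$$

Condition (1) follows as well. If $g_n\in\mathcal F_{k^*}$ and $\|g_n-f\|>n\|g_n-f\|_{\mathcal P}$, then $\|g_n-f\|_{\mathcal P}\to0$. Along a subsequence, the components of $g_n$ and $f$ then stay in a fixed $\mathcal H_d(\kappa,\sigma)$, which contradicts Theorem 1.

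Step 2. Let $L_n=\sum_A|\mu_n(A)-\int_Af|$. Then $\mathbf EL_n\le n^{-1/2}\sum_A(\int_Af)^{1/2}$, and the series converges because $f$ has Gaussian tails. Changing one observation changes $L_n$ by at most $2/n$. So, for large $n$, McDiarmid's inequality gives

$$\mathbf P\{L_n>n^{-\delta}\}\le\exp(-n^{1-2\delta}/8).$$

On the complementary event, $d_{n,k^*}\le n^{-\delta}$ and, if $k^*>1$, also $d_{n,k^*-1}\ge\eta-n^{-\delta}>n^{-\delta}$ for large $n$. Thus $K_n=k^*$ and $\|\tilde f_n-f\|_{\mathcal P}\le2L_n+1/n$. We conclude that

$$\mathbf E\|\tilde f_n-f\|\le C_{f,r}\Big(2\mathbf EL_n+\frac1n\Big)+2\exp(-n^{1-2\delta}/8).$$

Strong consistency follows from the Borel–Cantelli lemma. ■

## 4.5 Proof of Theorem 4

Write $\mathcal M^0=\mathcal M^0_{k,d}(\kappa)$ and $N=4^k-1$. By Theorem 2, we may replace $Q$ by a kernel with finitely many outputs that satisfies (3).

Step 1 (moments). Let $\Psi(f)$ be the vector with entries $\int H_\nu f/\sqrt{\nu!}$, $|\nu|<N$. We claim that

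$$\|f-f'\|\asymp|\Psi(f)-\Psi(f')|\qquad(f,f'\in\mathcal M^0).\tag{13}$$

Apply section 4.2 to the $2k$-combination $g=f-f'$. By Proposition 1, (6) and (11), we have $\|g\|\asymp[\Phi]$. On the other hand, $|\Psi(g)|=[e^R\Phi]$, where $R(z)=m\cdot z+z\cdot(\Sigma-I)z/2$ satisfies $[R]\le C$. A multi-index of order less than $N$ is a sum of two multi-indices in at most $2^N$ ways, so $[\Phi_1\Phi_2]\le C[\Phi_1][\Phi_2]$ for all power series. Therefore $[e^{\pm R}]\le C$, and (13) follows.

Step 2 (local entropy). Let $f_0\in\mathcal M^0$ and $t\ge1$. Consider a subset of $\mathcal M^0$ that is $\varepsilon$-separated and lies within $t\varepsilon$ of $f_0$, for the metric $\|Qf-Qf'\|$. We show that its cardinality is at most $(2t)^{Cd^2}$.

By (3) and (13), the corresponding vectors $v_f=(\Psi(f)-\Psi(f_0))/(t\varepsilon)$ have norm at most $C$ and are $c/t$-separated. Associate with $f$ the half-space $\{(y,y_0):y\cdot v_f>y_0\}$. Under the standard Gaussian law, the symmetric difference of two of these half-spaces has probability equal to their angle divided by $\pi$, which is at least $c/t$.

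The half-spaces are defined by one polynomial inequality of bounded degree, with at most $3kd^2$ real parameters. By Goldberg and Jerrum [10], such a class has Vapnik–Chervonenkis dimension $V\le Cd^2$. By Haussler [11], a class of dimension $V$ contains at most $e(V+1)(2e/a)^V$ sets whose pairwise symmetric differences have probability at least $a$. The bound follows.

Step 3 (upper bounds). We use a tournament in the manner of Birgé [6]. Put $\varepsilon=C_0d/\sqrt n$, which we may assume to be at most $1$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal M^0$ for the above metric. For each pair in $\mathcal N$, take an event on which the two image laws differ most. The winner is the member whose probability of that event is closer to its empirical frequency, with ties broken arbitrarily. Let $\hat f_n$ minimize over $\mathcal N$ the largest distance to a point that defeats it, this being zero for an undefeated point.

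Take $f_0\in\mathcal N$ within $\varepsilon$ of $f$. By Hoeffding's inequality, a point at distance $x\ge4\varepsilon$ from $f_0$ defeats $f_0$ with probability at most $e^{-nx^2/32}$. If $\hat f_n$ is at distance at least $t\varepsilon$ from $f_0$, then, whichever of the two wins their match, some point at distance at least $t\varepsilon$ defeats $f_0$. For integers $t\ge4$ and $C_0$ large enough, Step 2 gives

$$\mathbf P\{\|Q\hat f_n-Qf_0\|\ge t\varepsilon\}\le\sum_{j\ge t}(2j+2)^{Cd^2}e^{-nj^2\varepsilon^2/32}\le\sum_{j\ge t}e^{-j^2}.$$

Hence $\mathbf E\|Q\hat f_n-Qf\|\le C\varepsilon$, and (3) yields $\mathbf E\|\hat f_n-f\|\le C\varepsilon$.

For $\mathcal M_{k,d}(\kappa)$, Pinsker's inequality gives $\|\varphi-\varphi'\|\le C\Delta(\varphi,\varphi')$ on $\mathcal G_d(\kappa)$. Discretizing the parameters then shows that $\log|\mathcal N|\le Cd^2\log(2d/\varepsilon)$. The same argument applies with this bound in place of Step 2, and with $\varepsilon=C_0d\sqrt{\log n/n}$.

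Step 4 (lower bound). Let $\varepsilon\le1/2$. By a volume comparison, there are at least $4^{d(d+1)/2}$ symmetric matrices $B$ with $|B|\le\varepsilon$ and mutual distances at least $\varepsilon/4$. The centered Gaussian densities with covariances $I+B$ belong to $\mathcal M^0$. Their mutual Kullback–Leibler divergences are at most $C\varepsilon^2$, and their mutual $L_1$ distances are at least $c\varepsilon$ by (13). Fano's inequality, with $\varepsilon$ a small multiple of $\min(1,d/\sqrt n)$, gives the lower bound for the exact sample, and hence for its image under $Q$. ■
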